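# Sum-Product Circuits for Guaranteed Posterior Bounds: A Tight Hierarchy by Type Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner, Ong and Zaiser bound the posterior of a higher-order probabilistic program by splitting its trace space into cells, and ask whether better splitting can reduce the exponential cost. We determine the best possible gain in a larger model: nonnegative decomposable sum-product circuits over the samples, whose leaves may describe arbitrary convex cells. We consider *regular* programs, which have Lipschitz primitives, scores in $[0,1]$, exponential tails of running time, and tests that are rarely close to a tie. Let $L=\ln(1/\epsilon)$. For regular, simply typed, call-by-value programs whose types nest at most $d$ arrows, the worst-case circuit size for $\epsilon$-tight bounds is
$$\exp\Theta\big(L^2/\log^{(d-1)}L\big),$$
where $\log^{(i)}$ is the $i$-fold logarithm. This holds for every $d\ge1$. The lower bounds are unconditional and apply even to unsound $L^1$ approximations. The worst case becomes $\exp\Theta(L^2)$ if only convex splitting is allowed, or if the language has lists. The upper bound rests on a structural theorem: the dataflow graph of an $n$-step run with type nesting $d$ has treewidth $O(n/\log^{(d-1)}n)$.

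## 1 Introduction

A probabilistic program describes a posterior distribution by drawing samples and weighting its own executions. Stochastic inference estimates this posterior, but a finite run can be wrong without any visible symptom. Beutner, Ong and Zaiser [3] therefore compute *guaranteed bounds*. They work in SPCF, a simply typed language with recursion and continuous sampling, and cover the space of samples by boxes called *interval traces*. Their completeness theorem shows, under mild hypotheses, that the bounds can be made arbitrarily tight.

The theorem gives no rate. In practice the cost grows exponentially with the number of samples, and [3, §7.5] asks whether other ways of splitting traces would help. The following program shows that the answer depends on how samples are stored.

**Example 1.1 (Shuffled inner products).** SPCF has no arrays, but a tree of closures can hold $k$ samples, for $k$ a power of two:

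```
letrec make(k) =
  if k = 1 then (let a = sample in λt. a)
  else let l = make(k/2) in let r = make(k/2) in
       λt. if t < k/2 then l(t) else r(t − k/2)
```

Choose $k$ at random and build two such tables $x$ and $y$. For five fixed permutations $\sigma$, compare $\sum_t x(t)\,y(\sigma t)$ with a random threshold. What is the probability that all five comparisons succeed?

Suppose that $k$ is distributed so that the running time has an exponential tail. At accuracy $\epsilon$, runs of length about $L=\ln(1/\epsilon)$ matter. A lookup costs $\log k$, so these runs store $k\approx L/\log L$ samples. For suitable permutations, we will show that a circuit must in effect distinguish $\Omega(L)$ bits of each of $\Omega(k)$ samples. This costs $\exp\Omega(L^2/\log L)$.

A table of tables has a deeper type and admits cheaper lookups, which raises the cost to $\exp\Omega(L^2/\log\log L)$. We show that this pattern continues at every depth, and that no other use of higher-order functions is worse.

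### 1.1 The Size of a Guaranteed Bound

A finite set of interval traces describes a step function below or above the program's weight function. We allow such functions to be built by a circuit of sums and products, in which subcircuits are shared and the factors of a product read disjoint samples. A leaf may be the indicator of any convex set in any dimension, and its volume comes free. Counting nodes thus gives a generous model, which includes both the boxes and the polytopes used in [3].

### 1.2 Contributions

We call the nesting depth of arrows in a type its *rank*. For regular programs (§3.2) we prove the following worst-case sizes as $\epsilon\to0$.

| Programs | Representation | Size |
|---|---|---|
| rank $\le1$ | circuits | $\exp\Theta(L)$ |
| rank $\le2$ | circuits | $\exp\Theta(L^2/\log L)$ |
| rank $\le d$ | circuits | $\exp\Theta(L^2/\log^{(d-1)}L)$ |
| first-order, with lists | circuits | $\exp\Theta(L^2)$ |
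| rank $\le d$, any $d\ge1$ | convex splitting alone | $\exp\Theta(L^2)$ |

Each lower bound is witnessed by one fixed program. The last row answers the question of [3] for convex cells: in the worst case they improve on a uniform grid only polynomially. The other rows give the exact further gain from sharing. The main technical step is a bound on the treewidth of simply typed executions (§4), which does not involve probability.

### 1.3 Scope and Limitations

The lower bounds concern nonnegative circuits over the original samples. They do not cover subtraction, changes of variables, the decomposition of samples into bits [13], or polynomial invariants [20]. The upper bounds need regularity, which excludes, for instance, the pedestrian program of [3]. All results are asymptotic, with constants that depend on the program.

## 2 Background

### 2.1 Notation

Throughout, $\epsilon$ is sufficiently small and $L=\ln(1/\epsilon)$. We put $\log x=\max(1,\log_2x)$, $\log^{(0)}x=x$ and $\log^{(i+1)}x=\log\log^{(i)}x$. The indicator of a condition $\psi$ is $[\psi]$, and $\mathbb E[g;\psi]$ means $\mathbb E(g\cdot[\psi])$.

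A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* $\mathrm{tw}$ is the least possible size of the largest bag, minus one.

### 2.2 SPCF and Type Rank

We use call-by-value SPCF with a primitive let and with functions of several arguments:
$$\alpha,\beta::=\mathbf R\mid(\alpha_1,\dots,\alpha_m)\to\beta$$
$$M,N::=x\mid r\mid f(\vec M)\mid\mathsf{sample}\mid\mathsf{score}(M)\mid\mathsf{if}(M,N,N')\mid\mathsf{let}\ x=M\ \mathsf{in}\ N\mid\mu\varphi(\vec x).M\mid M(\vec N).$$
Here $r$ is a real constant, $f$ is a real primitive, and $\mu\varphi(\vec x).M$ is a possibly recursive abstraction. A conditional tests whether its guard is at most $0$. The language of [3] is the unary fragment. Conversely, currying translates our programs into that fragment, although it may raise their rank.

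We define $\mathrm{rank}(\mathbf R)=0$ and
$$\mathrm{rank}((\alpha_1,\dots,\alpha_m)\to\beta)=1+\max(\mathrm{rank}\,\alpha_1,\dots,\mathrm{rank}\,\alpha_m,\mathrm{rank}\,\beta).$$
Unlike the usual order of a type, rank also counts nesting in the result. A *program* is a closed term of type $\mathbf R$, and its rank is the largest rank of the type of a subterm. First-order recursive programs have rank $1$.

### 2.3 Trace Semantics

A trace is a sequence $u\in[0,1]^{\mathbb N}$ of independent uniform variables. The $i$th evaluation of $\mathsf{sample}$ returns $u_i$, and the weight $\mathsf{wt}(u)$ is the product of the arguments of $\mathsf{score}$. For a program $P$ and an interval $U$, let
$$F(u)=\mathsf{wt}(u)\,[P\text{ returns a value in }U\text{ on }u].$$
Then $[\![P]\!](U)=\mathbb EF$ is the unnormalised posterior of $U$. If $[\![P]\!](\mathbb R)>0$, bounds of width $\epsilon$ for $U$ and for $\mathbb R$ give bounds of width $O(\epsilon)$ on the normalised posterior.

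The *running time* $T$ is one plus the number of function calls. It is within a constant factor of the number of evaluation steps.

## 3 Trace Circuits

### 3.1 Bounds from Circuits

A function is *quasi-concave* if its superlevel sets are convex.

**Definition 3.1.** A *trace circuit* is a finite acyclic circuit with one output.

- A leaf has a finite set of trace coordinates as its *scope*. It computes a bounded nonnegative Borel function of them, which must be quasi-concave if the scope has more than one element.
- An inner node adds or multiplies two children, and its scope is the union of theirs. The children of a product must have disjoint scopes.

The *size* is the number of nodes. A circuit is *flat* if it is a sum of leaves. It is an *interval circuit* if every leaf is a constant or an indicator $[u_i\in I]$ of an interval.

Functions with disjoint scopes are independent. The mean of a circuit is therefore computed in one pass from the means of its leaves.

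An *$\epsilon$-bracket* is a pair of circuits with $g^-\le F\le g^+$ almost everywhere and $\mathbb E(g^+-g^-)\le\epsilon$. An *$\epsilon$-approximation* is a circuit $g$ with $\mathbb E|g-F|\le\epsilon$. Both halves of a bracket are approximations.

The finite bounds of [3] are means of flat circuits. An interval trace contributes a constant times the indicator of a box. For uniform samples, the linear optimisation of [3, §6.4] replaces boxes by polytopes. A product of nonnegative affine scores on a polytope is log-concave, so it too is a single leaf.

### 3.2 The Hierarchy Theorem

A real value is *sample-dependent* if it is a sample, or the result of a primitive with a sample-dependent argument. The *margin* of a run is the infimum of the following numbers: the absolute values of its sample-dependent guards and, if its result is sample-dependent, the distance from the result to the endpoints of $U$.

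**Definition 3.2.** A program $P$ with query $U$ is *regular* if, for some $C,\gamma>0$:

- **(R1)** its primitives are globally Lipschitz;
- **(R2)** every executed score lies in $[0,1]$;
- **(R3)** $\Pr[T>n]\le Ce^{-\gamma n}$ for all $n$;
- **(R4)** $\Pr[\text{margin}\le\delta]\le C\delta^\gamma$ for all $\delta>0$.

**Theorem 3.3 (Hierarchy).** *Let $d\ge1$.*

*(a) Every regular program of rank at most $d$ has an $\epsilon$-bracket of interval circuits of size $\exp O(L^2/\log^{(d-1)}L)$.*

*(b) There is a regular, score-free program $P_d$ of rank at most $d$ for which every $\epsilon$-approximation by a trace circuit has size $\exp\Omega(L^2/\log^{(d-1)}L)$.*

We prove (a) in §§4–5 and (b) in §6.

## 4 The Treewidth of Simply Typed Runs

### 4.1 Activations and Objects

Fix a program of rank at most $d$, where $d\ge1$, and evaluate it with environments. An *activation* is one evaluation of the main term or of a function body. An *$n$-path* is a symbolic evaluation in which branches are chosen freely. It stops when the program returns or is about to start activation $n+1$.

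Each evaluation of a constant, sample, primitive or abstraction *creates* a new *object*. An object created by an abstraction is a closure, and it *captures* the objects bound to the abstraction's free variables. The rank of an object is the rank of its type.

The *dataflow graph* of a path has the real objects as vertices. For each primitive application, it has a clique on the arguments and the result.

**Theorem 4.1 (Dataflow).** *For a fixed program of rank at most $d$, the dataflow graph of every $n$-path has treewidth $O(n/\log^{(d-1)}n)$.*

For an activation $a$ other than the main one, let

- $\kappa(a)$ be the closure that it runs, and $\rho(a)$ the rank of this closure;
- $p(a)$ be its caller;
- $s(a)$ be the activation that created $\kappa(a)$.

Both $p(a)$ and $s(a)$ start before $a$. We call $\{a,s(a)\}$ a *static edge* and $\{a,p(a)\}$ a *call edge of rank $\rho(a)$*. Let $\Gamma_j$ be the graph on the activations with all static edges and all call edges of rank greater than $j$.

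An activation $a$ *holds* $\kappa(a)$, the objects captured by $\kappa(a)$, its arguments, the objects that it creates, and the objects returned to it. These are all the objects that it can mention. In particular, $p(a)$ holds $\kappa(a)$ before $a$ starts.

Fix a constant $c\ge2$ that exceeds the nesting depth of abstractions and bounds, for each activation, the number of objects held, of conditionals and of scores. A closure then captures at most $c$ objects.

If $a$ holds an object $v$ that it did not create, it received $v$ from an earlier holder in one of two ways:

- **(S)** from $s(a)$, because $v$ is $\kappa(a)$ or is captured by $\kappa(a)$;
- **(C)** as an argument or result, across a call edge of rank *greater than* the rank of $v$.

The strict inequality in (C) is what simple types contribute. Following these transfers back to the creator gives our first lemma.

**Lemma 4.2.** *The holders of an object of rank at least $j$ induce a connected subgraph of $\Gamma_j$.*

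### 4.2 The Highest Rank

**Lemma 4.3.** $\mathrm{tw}(\Gamma_{d-1})\le c$.

*Proof.* Let $A(a)=\{a,s(a),s(s(a)),\dots\}$. The code of $s(a)$ lexically encloses that of $a$, so $|A(a)|\le c$. Objects of rank $d$ move only by (S). Hence, if $a$ holds one, its creator lies in $A(a)$.

Make the activations into a tree by giving $a$ the parent $a'=p(a)$ if $\rho(a)=d$, and $a'=s(a)$ otherwise. In both cases $s(a)\in A(a')$, so $A(a)\setminus\{a\}\subseteq A(a')$.

Give $a$ the bag $A(a)\cup\{a'\}$, and give the main activation its singleton. Every edge of $\Gamma_{d-1}$ lies in a bag. Every member of the bag of $a$, other than $a$, also lies in the bag of $a'$. Thus the bags containing a vertex $z$ form a subtree rooted at $z$. ∎

### 4.3 Descending One Rank

Adding the call edges of the next rank costs one logarithm. The idea is to take a small separator and follow captured objects outwards from it for $D$ steps. Some layer is called rarely. Computations that avoid this layer cannot reach the objects of high rank behind it.

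**Lemma 4.4.** *Let $1\le j<d$ and $t=\mathrm{tw}(\Gamma_j)+1$. Then $\mathrm{tw}(\Gamma_{j-1})+1=O(n/\log(n/t))$.*

*Proof.* Put $w=\sqrt{tn}$ and $D=\lfloor\frac14\log_c(n/t)\rfloor$. If $D=0$, then $n/t$ is bounded and the claim is trivial. Assume $D\ge1$.

**Step 1: a separator.** There is a set $X$ of at most $tn/w=w$ activations such that every component of $\Gamma_j-X$ has at most $w$ vertices. To find it, root an optimal tree decomposition. Repeatedly choose a deepest node whose subtree contains more than $w$ remaining vertices, add its bag to $X$, and discard the vertices of that subtree. There are at most $n/w$ rounds.

**Step 2: a rarely called layer.** Let $Y_0$ be the set of objects held by members of $X$. Let $Y_{i+1}$ consist of $Y_i$ and all objects captured by members of $Y_i$. The sets $Y_i\setminus Y_{i-1}$ for $1\le i\le D$ are disjoint. For one such $i$, therefore, at most $n/D$ activations run a closure in $Y_i\setminus Y_{i-1}$.

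Write $Y=Y_i$ and $\partial Y=Y_i\setminus Y_{i-1}$. A closure in $Y\setminus\partial Y$ captures only objects in $Y$, and
$$|Y|\le c^{D+2}w\le c^2n(t/n)^{1/4}.$$

**Step 3: zones.** Call $a$ an *entry* if $\rho(a)=j$ and $\kappa(a)\in Y$. Join each activation $a$, other than the entries and the main activation, to $p(a)$ if $\rho(a)>j$, and to $s(a)$ otherwise. This gives a forest, whose trees we call *regions*. Each region contains exactly one entry, except that the region of the main activation contains none.

*Mark* a region if it contains the main activation, the creator of an object in $Y$, or an activation running a closure in $\partial Y$. At most $1+|Y|+n/D$ regions are marked. Each unmarked region is a *zone*, and all marked regions together form one further zone. We claim:

1. If $\kappa(a)\notin Y$, then $a$ and $s(a)$ lie in the same zone.
2. If $v\notin Y$ has rank at least $j$, then every holder of $v$ lies in the zone of its creator.

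We prove both by induction on time: for (1), the time at which $a$ starts, and for (2), the time at which the holder obtains $v$.

For (1), note that $a$ is not an entry. If $\rho(a)\le j$, then $a$ is joined to $s(a)$. Otherwise it is joined to $p(a)$, which already holds $\kappa(a)$. By (2), $p(a)$ lies in the zone of $s(a)$.

For (2), we check that the transfer of $v$ to a new holder $a$ stays within a zone. A transfer (C) uses a call edge of rank greater than $j$, which belongs to the forest. A transfer (S) with $\kappa(a)\notin Y$ is covered by (1). In a transfer (S) with $\kappa(a)\in Y$, the closure $\kappa(a)$ captures $v\notin Y$, so it belongs to $\partial Y$. Then the regions of $a$ and $s(a)$ are both marked. This proves the claim.

**Step 4: the decomposition.** Let $W$ consist of $X$, the creators of objects in $Y$, and the entries of marked regions. Then $|W|\le w+2|Y|+n/D$. Partition the other activations into *pieces* according to their zone and their component of $\Gamma_j-X$. A piece has at most $w$ vertices. Consider an edge of $\Gamma_{j-1}-W$.

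- A static edge $\{a,s(a)\}$ has $\kappa(a)\notin Y$, because $s(a)\notin W$. It belongs to $\Gamma_j-X$, so by (1) it lies within a piece.
- A call edge of rank greater than $j$ belongs to both the forest and $\Gamma_j-X$. It lies within a piece.
- Suppose $\{a,p(a)\}$ has rank $j$ and $a$ is not an entry. Both ends hold $\kappa(a)\notin Y$, so they share a zone by (2). No member of $X$ holds $\kappa(a)$, so they share a component by Lemma 4.2. This edge also lies within a piece.

Every remaining edge joins the entry of an unmarked region to its caller. A piece contains at most one such entry. Contracting the pieces therefore gives a graph that can be oriented with out-degree at most one. Each of its components has at most one cycle, so its treewidth is at most $2$.

Expanding the pieces and adding $W$ to every bag gives
$$\mathrm{tw}(\Gamma_{j-1})+1\le3w+|W|=O\big(n(t/n)^{1/4}+n/D\big)=O\big(n/\log(n/t)\big).\qquad∎$$

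*Proof of Theorem 4.1.* Put $t_j=\mathrm{tw}(\Gamma_j)+1$. The preceding lemmas give $n/t_{d-1}=\Omega(n)$ and $n/t_{j-1}=\Omega(\log(n/t_j))$. Hence $t_0=O(n/\log^{(d-1)}n)$.

In a tree decomposition of $\Gamma_0$, replace every activation by the real objects that it holds. Bags grow by a factor of at most $c$. The bags containing an object are connected by Lemma 4.2. The arguments and result of a primitive are held by one activation, so they share a bag. ∎

## 5 Upper Bounds

*Proof of Theorem 3.3(a).* We use a time limit $n$ and a tolerance $0<\eta<1$, chosen below. There are at most $2^{cn}$ different $n$-paths.

**Step 1: rounding.** On a fixed path, each real object $v$ is a function $v(u)$ of the trace. Let $\Lambda\ge2$ be a common Lipschitz constant of the primitives for the maximum norm, and put $h=\eta\Lambda^{-cn}$.

Recompute the path, rounding each sample-dependent object down to a multiple of $h$ when it is created. Call the results $\tilde v$. There are at most $cn$ objects, and each step changes the largest error from $\Delta$ to at most $\Lambda\Delta+h$. Thus $|v-\tilde v|\le\eta$.

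Let $I_v=[\tilde v-\eta,\tilde v+\eta]$ if $v$ is sample-dependent, and $I_v=\{v\}$ otherwise. By (R1), all values have magnitude $e^{O(n)}$. Each $\tilde v$ therefore takes at most $M=e^{O(n)}/\eta$ values.

**Step 2: the bracket.** Give each path a lower and an upper term by multiplying the following factors. Here $\mathrm{clip}$ is projection onto $[0,1]$.

| Event on the path | Lower factor | Upper factor |
|---|---|---|
| guard $v$, branch requiring $v\in J$ | $[I_v\subseteq J]$ | $[I_v\cap J\ne\emptyset]$ |
| $\mathsf{score}(v)$ | $\mathrm{clip}(\min I_v)$ | $\mathrm{clip}(\max I_v)$ |
| program returns $v$ | $[I_v\subseteq U]$ | $[I_v\cap U\ne\emptyset]$ |
| path is unfinished | $0$ | $1$ |

Let $g^-$ and $g^+$ be the sums of these terms over all paths. Only the path that $u$ actually follows can have a nonzero lower term. By (R2), the two terms of that path enclose $F(u)$. Hence $g^-\le F\le g^+$.

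If the margin of $u$ exceeds $2\eta$, the upper term of every other path vanishes at its first wrong branch. The gap $g^+-g^-$ is then at most $2\eta cn$ when $T\le n$, and at most $1$ otherwise. The gap never exceeds $2^{cn}$. By (R3) and (R4),
$$\mathbb E(g^+-g^-)\le2\eta cn+Ce^{-\gamma n}+2^{cn}C(2\eta)^\gamma.$$
This is at most $\epsilon$ for suitable $n=\Theta(L)$ and $\eta=e^{-\Theta(L)}$. Then $M=e^{O(L)}$.

**Step 3: sharing.** On a fixed path, introduce a variable $z_v$ that ranges over the possible values of $\tilde v$. Each of the path's two terms is a sum, over all assignments to these variables, of a product of

- the factors above, each of which involves at most one $z_v$;
- for each primitive, the indicator that its result is consistent with its arguments;
- for each sample $v=u_i$, the indicator $[z_v\le u_i<z_v+h]$.

The variables of each factor form a clique of the dataflow graph. If that graph has treewidth $w$, variable elimination evaluates the sum with $O(n)M^{w+1}$ additions and multiplications. Record these operations as a circuit [6]. Elimination only multiplies entries derived from disjoint sets of factors, and each $u_i$ occurs in one factor. We therefore obtain an interval circuit.

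Summing over paths gives size $\exp O((w+1)L)$, where $w$ is now the largest treewidth of any $n$-path. Theorem 4.1 completes the proof. ∎

**Remark 5.1.** The functions $g^\pm$ are constant on the cells of the grid of width $h$ in the first $cn$ coordinates. They therefore also form a *flat* bracket of size $\exp O(L^2)$. Steps 1 and 2 do not use types, so this remains true if the language has lists.

## 6 Lower Bounds

We first give a criterion under which a family of inner-product tests needs large circuits. We then build programs that run such tests on as many samples as their rank permits.

### 6.1 Inner-Product Tests

Let $K$ be a set of size $k$, and let $\sigma_1,\dots,\sigma_q$ be partial injections from $K$ to $K$, with $\sigma_1$ the identity. Take independent uniform variables $x_v,y_v$ for $v\in K$, and $z_1,\dots,z_q$. Define
$$\ell_i=3kz_i-k-\sum_{v\in\mathrm{dom}\,\sigma_i}x_vy_{\sigma_iv},\qquad\Phi=[\ell_1>0,\dots,\ell_q>0].$$
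We call $(x_v,y_{\sigma_iv})$ an *$i$-pair*.

Consider a product $a\cdot b$ of bounded nonnegative Borel functions on complementary sets of variables $A$ and $B$. It is an *$r$-term* if, for some index $i$, there are $r$ different $i$-pairs such that one of the following holds:

- **(P)** each pair has one member in $A$ and one in $B$;
- **(Q)** all the pairs lie in $A$, and $a$ is quasi-concave.

The next lemma says that an $r$-term cannot put much mass just inside the boundary $\ell_i=0$ without also putting mass outside it.

**Lemma 6.1 (Thin layer).** *Let $r\ge2q+2$ and $0<\delta\le1/64$. If $g\le H$ is an $r$-term with index $i$, then*
$$\mathbb E[g;0<\ell_i\le\delta]\le2^r\,\mathbb E[g;\ell_i\le0]+\delta^{q+1}\,\mathbb Eg+H(32\sqrt\delta)^{r/2}.$$

*Proof.* It suffices to prove the inequality with all variables outside the $r$ pairs fixed. After renaming, $\ell_i$ becomes $\ell=\beta-\langle x,y\rangle$ on $[0,1]^r\times[0,1]^r$, for a constant $\beta$.

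**Case (Q).** Let $C$ be a superlevel set of $g$, which is convex. Fix $w\in[0,2]^r$ and consider the slice $y=w-x$, on which $\ell=\beta-\langle x,w\rangle+|x|^2$. Let $E$ and $E'$ be the parts of this slice of $C$ on which $0<\ell\le\delta$ and $\ell\le0$, respectively.

If $E$ is nonempty, choose $x_0\in E$. For $x\in E$ with $|x-x_0|\ge2\sqrt\delta$,
$$\ell\Big(\frac{x+x_0}2\Big)=\frac{\ell(x)+\ell(x_0)}2-\frac{|x-x_0|^2}4\le0,$$
so the midpoint lies in $E'$. Hence $\mathrm{vol}\,E\le2^r\,\mathrm{vol}\,E'+(4\sqrt\delta)^r$. Integrate over $w$ and over the levels in $[0,H]$. The resulting error term is $H(8\sqrt\delta)^r\le H(32\sqrt\delta)^{r/2}$.

**Case (P).** We may name the variables so that $g=a(x)b(y)$. Let $\nu$ be the image of the measure $g\,dx\,dy$ under $\ell$. Its Fourier transform satisfies $|\hat\nu|\le\mathbb Eg$. By Cauchy–Schwarz and Plancherel, it also satisfies
$$|\hat\nu(\xi)|=\Big|\int a(x)\,\hat b(-\xi x)\,dx\Big|\le\Big(\frac{2\pi}{|\xi|}\Big)^{r/2}\|a\|_2\|b\|_2\le H\Big(\frac{2\pi}{|\xi|}\Big)^{r/2}.$$
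In particular, $\hat\nu$ is integrable. Put $p=2q+1$ and
$$\psi(t)=\sum_{j=0}^p(-1)^j\binom pj\,[-j\delta<t\le(1-j)\delta].$$
This function equals $1$ on $(0,\delta]$, vanishes above $\delta$, and is at least $-2^p$ everywhere. Thus
$$\nu(0,\delta]\le2^p\,\nu(-\infty,0]+\int\psi\,d\nu.$$

We have $|\hat\psi(\xi)|\le\delta\min(2,|\xi|\delta)^p$, and Fourier inversion gives $|\int\psi\,d\nu|\le\frac1{2\pi}\int|\hat\psi||\hat\nu|$. The range $|\xi|\le\delta^{-1/2}$ contributes at most $\delta^{(p+1)/2}\mathbb Eg$. Since $r\ge4$, the remaining range contributes at most $2^pH(2\pi\sqrt\delta)^{r/2}$. The claim follows from $p\le r$ and $2\pi<8$. ∎

**Lemma 6.2 (Counting terms).** *Fix $q$, let $\epsilon$ be sufficiently small in terms of $q$, and suppose $2q+2\le r\le k\le L/4$. If a sum $g$ of $N$ $r$-terms satisfies $\mathbb E|g-\Phi|\le\sqrt\epsilon$, then*
$$\ln N\ge\frac{rL}{50q}-L.$$

*Proof.* We first bound the terms. Put $\theta=\sqrt\epsilon/(2N)$. In each term, replace $a$ by $\min(a,\mathbb Ea/\theta)$, and likewise $b$. This preserves (P) and (Q). Since $\mathbb Ea\,\mathbb Eb\le\mathbb Eg\le2$, each new term is at most $H=8N^2/\epsilon$. By Markov's inequality, their sum $g'\le g$ differs from $g$ on a set of measure at most $\sqrt\epsilon$.

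Let $\delta=\epsilon^{1/(4q)}$, and let $S$ be the event that $0<\ell_i\le\delta$ for all $i$. Given $x$ and $y$, the zero of $\ell_i$ occurs at some $z_i\in[\frac13,\frac23]$. Hence $\Pr[S]=(\delta/3k)^q$. As $\Phi=1$ on $S$, we have $\mathbb E[g';S]\ge\Pr[S]-2\sqrt\epsilon$.

On the other hand, $\Phi$ vanishes wherever some $\ell_i\le0$, and $\mathbb E[g';\Phi=0]\le\sqrt\epsilon$. Summing Lemma 6.1 over the terms gives
$$\frac{\epsilon^{1/4}}{(3k)^q}-2\sqrt\epsilon\le2^r\sqrt\epsilon+2\delta\epsilon^{1/4}+NH(32\sqrt\delta)^{r/2}.$$
Here $2^r\sqrt\epsilon\le\epsilon^{3/10}$ and $(3k)^q\le L^q$. For small $\epsilon$, the last summand must therefore be at least $\epsilon^{1/3}$. Taking logarithms,
$$3\ln N\ge\frac r2\Big(\frac L{8q}-\ln32\Big)-\frac43L-\ln8,$$
which implies the claim. ∎

### 6.2 From Circuits to Terms

Call the $2k$ variables $x_v,y_v$ the *data variables*. A partition $(A,B)$ of all the variables is *balanced* if each side has at most $4k/3$ data variables. The family $(\sigma_i)$ is *$r$-connected* if $r\le k/3$ and, for every balanced partition, some $i$ has at least $r$ of its $i$-pairs split between the sides.

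The following is the usual balanced decomposition of a decomposable circuit [5, 18], extended to leaves of large scope.

**Lemma 6.3.** *If $(\sigma_i)$ is $r$-connected, every trace circuit of size $N$ on these variables is a sum of at most $2N$ $r$-terms.*

*Proof.* Call a node *large* if its scope has more than $4k/3$ data variables, and *small* otherwise. Two disjoint sets with at most $4k/3$ data variables each extend to a balanced partition. In particular, a small output is itself a term of type (P).

Suppose the output is large. A product has at most one large child, so we can expand the output downwards through large nodes. For a large node $\nu$, let $b_\nu$ be the sum, over all paths from the output to $\nu$, of the product of the siblings passed at product nodes. This function does not involve the scope of $\nu$. It therefore involves fewer than $2k/3$ data variables. The output is the sum of the following terms, of which there are at most two per node.

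- For each large leaf $\nu$, take $b_\nu$ times its value. Its scope contains more than $k/3$ pairs $(x_v,y_v)$, so (Q) holds.
- For each small child of a large sum $\nu$, take $b_\nu$ times the child's value. The two sets of variables extend to a balanced partition, so (P) holds.
- For each large product $\nu$ with two small children, take $b_\nu$ times its value. One child has more than $2k/3$ data variables. Its scope and the complement form a balanced partition, so (P) holds. ∎

### 6.3 Product Expanders

We use the following theorem of Gabber and Galil [12]. On $\mathbb Z_b^2$, let $\tau_1,\dots,\tau_4$ send $(s,t)$ to
$$(s,s+t),\quad(s,s+t+1),\quad(s+t,t),\quad(s+t+1,t).$$
With $c_0=(2-\sqrt3)/4$, every $X\subseteq\mathbb Z_b^2$ satisfies
$$\Big|X\cup\bigcup_j\tau_jX\Big|\ge|X|+c_0|X|\big(1-|X|/b^2\big).$$

Let $K=K_1\times\dots\times K_m$, where each $K_i$ is some $\mathbb Z_b^2$. The *product family* consists of the identity and the $4m$ permutations that apply one $\tau_j$ in one coordinate. Thus $q=4m+1$.

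**Lemma 6.4.** *The product family is $r$-connected for $r=\lfloor k/(400m)\rfloor$.*

*Proof.* For a balanced partition, put $X=\{v:x_v\in A\}$ and $Y=\{v:y_v\in A\}$. A permutation $\sigma$ has $|\sigma X\mathbin\triangle Y|$ split pairs. Suppose that all these numbers are less than $r$.

The identity gives $|X\mathbin\triangle Y|<r$, so balance implies $\frac14\le|X|/k\le\frac34$. Every other $\sigma$ then satisfies $|\sigma X\setminus X|=\frac12|\sigma X\mathbin\triangle X|<r$.

Apply the Gabber–Galil inequality with all coordinates but one fixed, and sum over these choices. Write $\mathrm{Var}_i$ for variance in coordinate $i$ under the uniform distribution. The Efron–Stein inequality $\mathrm{Var}\le\sum_i\mathbb E\,\mathrm{Var}_i$ [11] gives
$$4mr>c_0k\sum_i\mathbb E\,\mathrm{Var}_i(\mathbf 1_X)\ge c_0k\,\mathrm{Var}(\mathbf 1_X)\ge\frac{3c_0k}{16}>\frac k{100}.$$
This contradicts the choice of $r$. ∎

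### 6.4 The Hard Programs

Our programs use affine primitives and the Lipschitz primitive $\mathrm{clip}(x)\,\mathrm{clip}(y)$, which multiplies two samples. They return $0$ or $1$, and the query is $U=[\frac12,\frac32]$. Let $d\ge2$ and $m=d-1$.

**Sizes.** The program $P_d$ tosses a fair coin until it shows tails. Let $G$ be the number of heads. Put $n_0=G$ and $n_i=\lceil\log_2(n_{i-1}+2)\rceil$. For $2\le i\le m$, let $k_i$ be the least power of $4$ with $k_i\ge n_{i-1}$. Let $k_1$ be the largest power of $4$ with
$$k_1k_2\cdots k_m\cdot n_m\le G.$$
If there is none, the program returns $0$. These numbers are computed in polylogarithmic time by doubling and comparison.

Take $K_i=\mathbb Z_{\sqrt{k_i}}^2$, with its elements numbered $0,\dots,k_i-1$ row by row. For large $G$,
$$k=k_1\cdots k_m=\Theta\big(G/\log^{(m)}G\big).$$

**Tables.** Define the types $\alpha_0=\mathbf R$ and $\alpha_{i+1}=\mathbf R\to\alpha_i$. Let $\mathit{make}_m$ be the function of Example 1.1. For $i<m$, let $\mathit{make}_i$ be the same function with $\mathsf{sample}$ replaced by $\mathit{make}_{i+1}(k_{i+1})$. Its type is $\mathbf R\to\alpha_{m-i+1}$, of rank at most $d$. The program builds two tables $x,y:\alpha_m$ by calling $\mathit{make}_1(k_1)$ twice.

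**Tests.** Each member of the product family acts coordinatewise, say as $(\sigma^1,\dots,\sigma^m)$. Its inner product is $\mathit{dot}_1(x,y)$, where
$$\mathit{dot}_{m+1}(x,y)=\mathrm{clip}(x)\,\mathrm{clip}(y),\qquad\mathit{dot}_i(x,y)=\sum_{t\in K_i}\mathit{dot}_{i+1}\big(x(t),\,y(\sigma^it)\big).$$
These functions also have rank at most $d$. Under call-by-value, each subtable is looked up once and reused throughout the inner loops. Finally, the program draws $z_1,\dots,z_q$, computes the $\ell_i$, and returns $\Phi$. It multiplies by $k$ through repeated doubling.

**Lemma 6.5.** *$P_d$ is regular.*

*Proof.* (R1) and (R2) are immediate. Building the tables takes time $O(k)$. The body of the loop at level $i$ runs $k_1\cdots k_i$ times. Its lookups and index calculations cost $O(\log k_i)=O(n_i)$ each time. For $i<m$ we have $n_i\le k_{i+1}$, so level $i$ costs $O(k)$ in total. Level $m$ costs $O(kn_m)=O(G)$. Hence $T=O(G+1)$, which gives (R3).

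The sample-dependent guards are the coin tosses and the $\ell_i$. Each contains its own uniform sample and has density at most $1$. Their expected number is bounded, so a union bound gives (R4). ∎

Each guard of $P_d$ uses each sample at most once. The lower bound thus also holds under the single-use assumption of the completeness theorem in [3].

*Proof of Theorem 3.3(b).* Let $d\ge2$, and let $g$ be an $\epsilon$-approximation for $P_d$ of size $N$. The event $G=\lfloor L/4\rfloor$ has probability at least $\sqrt\epsilon$. On this event, the variables $x_v,y_v,z_i$ occupy fixed trace positions and $F=\Phi$.

By averaging, we can fix all other coordinates so that the restricted circuit is within $\sqrt\epsilon$ of $\Phi$ in $L^1$. Restriction preserves quasi-concavity, so this is still a trace circuit. Lemmas 6.2–6.4 apply with $r=\Theta(L/\log^{(d-1)}L)$ and give
$$\ln(2N)\ge\frac{rL}{50q}-L=\Omega\big(L^2/\log^{(d-1)}L\big).$$

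For $d=1$, let $P_1$ compute $\Phi$ without function calls, for $m=1$ and the fixed size $k=4^9$. This program is regular, $q=5$ and $r=655$. The same lemmas give $\ln(2N)\ge L$. ∎

The exponent in §5 is $O((w+1)L)$. Theorem 3.3(b) therefore also shows that the treewidth bound of Theorem 4.1 is optimal at every rank.

## 7 The Role of Sharing and Types

The saving over the grid of Remark 5.1 needs both products in the circuit and simple types in the language.

**Theorem 7.1 (Splitting alone).** *There is a regular program of rank $1$ for which every flat $\epsilon$-approximation has size $\exp\Omega(L^2)$.*

*Proof.* Draw $G$ as before, and return $0$ if $G=0$. Otherwise compute $\Phi$ with $k=G$ and $q=1$. One loop draws the pairs $(x_v,y_v)$ and accumulates their products, and another computes $3kz_1$ by addition. Regularity follows as in Lemma 6.5.

Condition on $G=\lfloor L/4\rfloor$ and restrict the circuit as above. A quasi-concave leaf remains quasi-concave as a function of all the variables, so it is a $k$-term of type (Q). Any other leaf $b$ reads one variable, so $1\cdot b$ is a $(k-1)$-term of type (Q). Apply Lemma 6.2 with $r=k-1$. ∎

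By Theorem 3.3(a), this same program has interval circuits of size polynomial in $1/\epsilon$.

**Theorem 7.2 (Lists).** *Extend the language by lists of reals with unit-cost construction, head, tail and emptiness test. There is a regular first-order program for which every $\epsilon$-approximation by a trace circuit has size $\exp\Omega(L^2)$.*

*Proof.* Bourgain and Yehudayoff [4] give constants $q_1$ and $c_1>0$ with the following property. For every large $k$, there are $q_1$ strictly increasing partial maps on $\{1,\dots,k\}$ under which the images of any set $X$ with $|X|\le k/2$ have a union of size at least $(1+c_1)|X|$. Add the identity and put $q=q_1+1$.

This family is $r$-connected for $r=\lfloor k\min(\frac16,\frac{c_1}{5q})\rfloor$. To see this, define $X$ and $Y$ as in Lemma 6.4, exchanging the sides if necessary so that $|X|\le k/2$. If every map has fewer than $r$ split pairs, then $|X|\ge k/4$ and
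$$(1+c_1)|X|\le|Y|+q_1r\le|X|+qr.$$
This contradicts the choice of $r$.

The program guesses the maps. It draws two lists of $k=G$ samples, returning $0$ if $G=0$, and traverses the pair of lists $q$ times. At each step, two coin tosses choose among three moves: drop the first head, drop the second head, or drop both and add their product to a running sum. A traversal stops when a list is empty. The program then applies the tests $\ell_i>0$ to the $q$ sums. Its running time is $O(G+1)$, and it is regular as before.

Every strictly increasing partial map arises from at most $2k$ moves. For $k=\lfloor L/(10q)\rfloor$, the program therefore computes $\Phi$ for the family above with probability at least $2^{-k-1}4^{-2qk}\ge\sqrt\epsilon$. Restrict to this event and apply Lemmas 6.2 and 6.3 with $r=\Theta(L)$. ∎

## 8 Related Work

**Guaranteed bounds.** Our starting point is [3], which proves soundness and completeness without a convergence rate. Wang et al. [20] synthesise polynomial bounds for imperative loops. Zaiser, Murawski and Ong [21] give convergent bounds for discrete programs with loops. We know of no earlier result that relates the size of posterior bounds to the types in a program.

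**Inference and treewidth.** The compilation in Step 3 of §5 is standard [6]. Peterseim and Lopuhaä-Zwakenberg [19] obtain fixed-parameter inference for Boolean programs with first-order functions, with the treewidth of the function bodies as a parameter. Theorem 4.1 instead derives a treewidth bound for unbounded executions from their types.

**Circuit lower bounds.** Balanced decompositions underlie the lower bounds of Martens and Medabalimi [18] and Bova et al. [5], and Amarilli et al. [1] relate circuit size to treewidth. Approximate versions appear in [8, 15]. Le [14] treats continuous models with leaves of bounded scope. These results concern families of functions of growing dimension, whereas we fix one program and let the accuracy vary.

Lemma 6.1 is a corruption bound in the sense of communication complexity, and its Fourier estimate is a continuous form of Lindsey's lemma. It yields an exponent proportional to dimension *times* precision, and it also handles convex leaves of unrestricted scope. For convex partitions in fixed dimension, approximation orders are studied in [7].

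**Expanders and type hierarchies.** Dvir and Wigderson [10] compose expanders of rapidly decreasing sizes to obtain monotone expanders of iterated-logarithmic degree. Our product family uses the same idea to reduce lookup costs. Their connection between monotone expanders and pushdown graphs also underlies Theorem 7.2; see [9] for related graph layouts. The choice of a light layer in Lemma 4.4 is an averaging argument in the style of Baker [2]. Madhusudan and Parlato [17] bound the treewidth of runs of automata with storage. Longley [16] proves a strict hierarchy for PCF that concerns definability rather than cost.

## 9 Conclusion

For regular programs, convex splitting cannot improve on the worst-case exponent $L^2$ of a uniform grid by more than a constant factor. Sum-product circuits can. At rank $d$ they save a factor of order $\log^{(d-1)}L$ in the exponent, and no more. Lists remove the saving altogether. It remains open whether the lower bounds survive when circuits may subtract or read individual bits of the samples.
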